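# A Short Proof of Sharp Adaptivity for Linear Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Klemelä and Tsybakov on sharp adaptive estimation of a linear functional in Gaussian white noise. It covers their estimator, their general scales of classes, every dimension and every loss exponent $p>0$. A pathwise inequality produces the exact constant, and Hölder's inequality removes the only random term. We also make explicit a condition at the lowest smoothness that the original proof uses tacitly, and show that the upper bound can fail without it.

Mathematics Subject Classifications: 62G05, 62G20
Key Words: Adaptive estimation, Exact constants, Lepski's method, Optimal recovery.
Short title: A Short Proof of Sharp Adaptivity

## 1 Introduction

Not knowing the smoothness of a function makes its value at a point harder to estimate. Suppose that we observe
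$$dY_\varepsilon(x)=f(x)\,dx+\varepsilon\,dW(x),\qquad x\in\mathbf R^d,$$
with $W$ a standard Brownian sheet, and wish to estimate a linear functional $T(f)$. We know only that $f$ lies in one of the classes $\mathcal F_\nu=\{f:\rho_s(f)\le L\}$, $\nu=(s,L)$. Lepski (1990) and Brown and Low (1996) showed that adaptation costs a logarithmic factor in the rate.

For $d=1$ and $T(f)=f(0)$, the exact constant was found by Lepski and Spokoiny (1997) on Hölder classes and by Tsybakov (1998) on Sobolev classes. Klemelä and Tsybakov (2001), cited below as KT, treated general $\rho_s$, $T$ and $d$. Their Theorem 1 says that Lepski's rule, applied to optimal recovery kernels, attains the exact constant. Butucea (2001) and Klemelä and Tsybakov (2004) give counterparts in other models. Spokoiny and Vial (2009) analyse a Lepski rule for general Gaussian estimates, but their oracle bound does not give the exact constant. We know of no proof of the general theorem other than that of KT.

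KT divide the values of the selected index into three ranges, using an oracle index and a second cut at $s-\log\log\log(1/\varepsilon)/\log(1/\varepsilon)$. They control the noise by truncated Gaussian moments at two different levels. They also import a duality lemma and a two-hypothesis risk bound.

Here we stop the selected index at the oracle index and write the noise there as
$$(\text{threshold})\times(\text{noise}/\text{threshold}).$$
Crude moment bounds on the two factors show that the product is negligible. This removes the second cut, the three ranges and both truncations. Neither imported result is needed: the bias bound replaces duality, and Markov's and Chebyshev's inequalities give the lower bound.

Several ingredients are borrowed, and all of them are proved below. The stopped index appears in the propagation and stability argument of Spokoiny and Vial (2009), which builds on Lepski (1990). The bias bound, the choice of oracle index, and the variance and tail bounds for differences of estimators follow KT. The lower bound uses their pair of hypotheses and the change-of-measure idea of Lepski (1990) and Brown and Low (1996).

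## 2 Assumptions and preliminaries

The setting is that of KT. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mathbf R^d)$. Fix $r\ge0$. All smoothness indices exceed $r$.

**Assumption 1.** *Each $\rho_s$ is convex, nonnegative, symmetric and not identically zero, and $\rho_s(\alpha f(h\,\cdot))=\alpha h^s\rho_s(f)$ for $\alpha\ge0$, $h>0$.*

**Assumption 2.** *On each set $\{\rho_s<\infty\}$ the functional $T$ is linear and $T(f(h\,\cdot))=h^rT(f)$. Moreover, $\sup\{T(f):\|f\|\le\varepsilon,\ \rho_s(f)\le L\}<\infty$ for all $\varepsilon,L>0$.*

The estimator and the constant are defined through two objects from optimal recovery (Micchelli and Rivlin (1977), Arestov (1989)). The function $g_s$ maximizes $T$ subject to $\|g_s\|\le1$ and $\rho_s(g_s)\le1$. The kernel $K_s\in L_2$ is, by definition (KT, equation (6)), one for which
$$T(g_s)=b_{s,s}+\|K_s\|,\qquad\text{where}\quad b_{s,t}=\sup_{\rho_s(f)\le1}\Big|\int K_tf-T(f)\Big|. \tag{1}$$
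We use nothing else from that theory. Fix $r<s_*<s^*<\infty$ and $0<L_*<L^*<\infty$. The risk will be divided by $T(g_s)$, so it is understood that $T(g_s)>0$ for $s_*\le s<s^*$.

**Assumption 3.** *$K_s$ is a positive multiple of $g_s$, and $s\mapsto K_s$ is continuous in $L_2$.*

**Assumption 4.**

(i) *For each $r'\in(r,s^*)$, $b_{s,t}$ is bounded on $r'\le t\le s\le s^*$.*

(ii) $\displaystyle\limsup_{\delta\to0}\ \sup\{b_{s,t}/b_{s,s}:\ s,t\in[s_*,s^*],\ |s-t|\le\delta\}\le1.$

## 3 Results

Fix $p>0$. Put $\ell=\log(1/\varepsilon)$, $a=r+d/2$, and
$$\kappa(t)=\frac{2(t-r)}{2t+d},\quad \lambda(t)=2p\big(\kappa(s^*)-\kappa(t)\big),\quad \tilde\varepsilon_t=\varepsilon\sqrt{\lambda(t)\ell},\quad h_t=\tilde\varepsilon_t^{\,2/(2t+d)}.$$
Note that $0<\kappa<1$ and that $\lambda(t)$ decreases to $0$ as $t\uparrow s^*$. Let $K_{t,h}=h^{-d-r}K_t(\cdot/h)$, so that $\|K_{t,h}\|=h^{-a}\|K_t\|$. For $t<s^*$ define the linear estimator and its threshold by
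$$T_t=\int K_{t,h_t}\,dY_\varepsilon,\qquad \eta_t=\tilde\varepsilon_th_t^{-a}\|K_t\|=\tilde\varepsilon_t^{\,\kappa(t)}\|K_t\|.$$
The noise $Z_t=T_t-E_fT_t$ is centred normal with standard deviation $\sigma_t=\eta_t/\sqrt{\lambda(t)\ell}$.

Fix $r'\in(r,s_*]$. Take a grid $S=\{s_1,\dots,s_m\}$ with $r'=s_0<s_1<\dots<s_m<s^*$, $s_m\to s^*$, and
$$k_1\ell^{-\gamma_1}\le s_{i+1}-s_i\le k_2\ell^{-\gamma},\qquad 0\le i<m,$$
where $k_2>k_1>0$ and $\gamma_1\ge\gamma>1$. Thus the mesh is $o(1/\ell)$ and $m=O(\ell^{\gamma_1})$. The estimator of KT is
$$T^*_\varepsilon=T_{\hat s},\qquad \hat s=\max\{u\in S:\ |T_u-T_t|\le\eta_t\ \text{ for all }t\in S,\ t\le u\}.$$

For $\nu=(s,L)$ put
$$H=(\tilde\varepsilon_s/L)^{2/(2s+d)},\qquad A=LH^{s-r}=\tilde\varepsilon_sH^{-a},\qquad \psi_\nu=A\,T(g_s). \tag{2}$$
Then $\psi_\nu=L^{1-\kappa(s)}T(g_s)(\lambda(s)\varepsilon^2\ell)^{\kappa(s)/2}$, which is the normalization (13)–(14) of KT. Let
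$$\mathcal R_{\varepsilon,\nu}(\hat T)=\sup_{f\in\mathcal F_\nu}\psi_\nu^{-p}E_f|\hat T-T(f)|^p,\qquad B_q=[s_*,q]\times[L_*,L^*].$$

At the endpoint $s=s_*$ the upper bound needs the following.

**Condition (E).** (E1) *If $L^*>1$, then $r'<s_*$.* (E2) *Assumption 4(ii) holds with the kernel index $t$ ranging over $[r',s^*]$.*

**Theorem 1** (Klemelä and Tsybakov). *Under Assumptions 1–4,*
$$\sup_{s_*<q<s^*}\ \liminf_{\varepsilon\to0}\ \inf_{\hat T}\ \sup_{\nu\in B_q}\mathcal R_{\varepsilon,\nu}(\hat T)\ge1, \tag{3}$$
*where $\hat T$ ranges over all estimators. If (E) holds as well, then*
$$\sup_{s_*<q<s^*}\ \limsup_{\varepsilon\to0}\ \sup_{\nu\in B_q}\mathcal R_{\varepsilon,\nu}(T^*_\varepsilon)\le1. \tag{4}$$
*Without (E), (4) holds with $s_*$ replaced by any $s_\circ\in(s_*,s^*)$.*

**Remark 1.** Condition (E) is absent from the statement in KT, but their proof uses it. The grid point $s^+$ chosen after their (49) does not exist if $s=s_*=r'$ and $L>1$. After their (51), Assumption 4(ii) is applied to kernel indices that can lie below $s_*$. Proposition 1 shows that neither part of (E) can be deleted.

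## 4 Examples

Condition (E) is harmless for the Sobolev, Taylor and Hölder scales of KT. Part (E1) only concerns where the grid starts, and (E2) follows from their Propositions 2 and 5 with $r'$ in place of $s_*$.

The next example plays no role in the proof of Theorem 1. Let $d=2$, $r=0$, $T(f)=f(0)$, $s_*=1$, $s^*=2$ and $N\ge1$. Let $\phi\in(0,2\pi]$ be the polar angle of $x$, and put $w(x)=2\pi/\phi$. For $t\ge1$ set $w_t=w$. For $t<1$ set $w_t=1$ on the sector
$$J_t=\{e^{-N}(1-t)\le\phi\le1-t\},$$
and $w_t=w$ elsewhere. Define
$$\rho_t(f)=\sup_{x\ne0}\frac{|f(x)-f(0)|}{w_t(x)|x|^t}.$$

**Proposition 1.** *This scale satisfies Assumptions 1–4. For a grid with $s_m\le2-\ell^{-2}$, the bound (4) fails in both of the following cases:*

(a) *$r'=1$ and $L^*$ is large, although (E2) holds;*

(b) *$r'=1/2$, $L^*=1$ and $N$ is large, although (E1) holds.*

## 5 Lemmas

Both lemmas use Assumptions 1–4 only.

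**Lemma 1.**

(i) *If $\rho_s(f)\le L$, then $|\int K_{t,h}f-T(f)|\le Lh^{s-r}b_{s,t}$.*

(ii) *If $h\le h'$, then $\|K_{t,h}-K_{t,h'}\|\le\|K_{t,h}\|$.*

*Proof.* For (i), apply the definition of $b_{s,t}$ to $f(h\,\cdot)/(Lh^s)$.

For (ii), rescale so that $h\le h'=1$. By (i) and (1),
$$\langle K_{t,h},g_t\rangle\ge T(g_t)-b_{t,t}=\|K_t\|.$$
Now $K_t=C_tg_t$, and $C_t\ge\|K_t\|$ because $\|g_t\|\le1$. Hence $\langle K_{t,h},K_t\rangle\ge\|K_t\|^2$. Expanding $\|K_{t,h}-K_t\|^2$ gives (ii). □

Fix $q\in(s_*,s^*)$, and put $\bar q=(q+s^*)/2$ and $I=[r',\bar q]$. On $I$ we have $\lambda\asymp1$. From now on $\varepsilon$ is small. Positive constants $c,C$ and all asymptotic symbols are uniform over indices in $I$, over $\nu\in B_q$ and over $f\in\mathcal F_\nu$.

**Lemma 2.** *For $t\le u$ in $I$:*

(i) *$\|K_t\|\asymp1$ and $T(g_t)\asymp1$. Hence $\eta_t=\varepsilon^{\kappa(t)+o(1)}$ and $\psi_\nu=\varepsilon^{\kappa(s)+o(1)}$.*

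(ii) *$\partial_t\log h_t\asymp\ell$, and $\eta_u\le C\eta_t$.*

(iii) *The standard deviation of $Z_u-Z_t$ is at most $(1+o(1))\sigma_t$.*

*Proof.* (i) Suppose $K_t=0$. Lemma 1(i) and Assumption 4(i) then give $0<T(g_{\bar q})\le Ch^{\bar q-r}$ for every $h>0$, which is impossible. So $\|K_t\|$ is positive and continuous on $I$. Now use (1) and Assumption 4(i).

(ii) Differentiating $\log h_t=(\log\lambda(t)+\log\ell-2\ell)/(2t+d)$ gives $4\ell/(2t+d)^2+O(\log\ell)$. In particular $\tilde\varepsilon_th_t^{-a}$ decreases in $t$, and (i) gives $\eta_u\le C\eta_t$.

(iii) Insert $K_{t,h_u}$ and apply Lemma 1(ii):
$$\varepsilon\|K_{t,h_t}-K_{u,h_u}\|\le\sigma_t\Big(1+(h_t/h_u)^a\,\frac{\|K_t-K_u\|}{\|K_t\|}\Big).$$
Both factors in the last term are bounded. If $u-t\le\ell^{-1/2}$, the second is $o(1)$ by uniform continuity. Otherwise the first is at most $e^{-c\sqrt\ell}$ by (ii). □

## 6 Proofs of the results

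**Proof of the upper bound in Theorem 1.**

Assume (E). Let $\nu=(s,L)\in B_q$, $f\in\mathcal F_\nu$ and $\psi=\psi_\nu$.

*Step 1: the constant.* Since $\log(H/h_s)=O(1)$, Lemma 2(ii) shows that $h_t=H$ has a solution $t=s+O(1/\ell)$ in $I$. Indeed, there is room to the right of $s$ because $q<\bar q$. Room to the left is needed only if $L>1$, and (E1) provides it.

Let $k$ be the first grid point to the right of this solution. The mesh is $o(1/\ell)$, so
$$k=s+O(1/\ell),\qquad h_k\sim H,\qquad \eta_k\sim A\|K_s\|.$$

Put $\beta=\max_{t\in S,\,t\le k}|E_fT_t-T(f)|$. By Lemma 1(i),
$$\beta\le Lh_k^{s-r}\max_{t\in S,\,t\le k}(h_t/h_k)^{s-r}b_{s,t}\le A\,(b_{s,s}+o(1)).$$
For the last inequality, use (E2) and $h_t\le h_k$ when $k-t\le\ell^{-1/2}$. Otherwise $t<s$, so $b_{s,t}\le C$, while $h_t/h_k\le e^{-c\sqrt\ell}$. By (1) and (2),
$$\beta+\eta_k\le(1+o(1))\psi. \tag{5}$$

Define the stopped index $\tau=\min(\hat s,k)$. If $\hat s\le k$, then $T^*_\varepsilon=T_\tau$. If $\hat s>k$, then $|T^*_\varepsilon-T_\tau|\le\eta_k$ by the definition of $\hat s$. In either case,
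$$|T^*_\varepsilon-T(f)|\le\eta_k+\beta+|Z_\tau|\le(1+o(1))\psi+|Z_\tau|. \tag{6}$$

*Step 2: the noise.* We show that $E_f|Z_\tau/\psi|^p\to0$. Write
$$|Z_\tau|\le M\eta_\tau,\qquad M=\max_{t\in S\cap I}|Z_t|/\eta_t.$$
Each $Z_t/\eta_t$ is centred normal with variance $O(1/\ell)$. Bounding the maximum of the $n$th powers by their sum gives, for any fixed $n>4\gamma_1$,
$$(E_fM^n)^{1/n}=O(m^{1/n}\ell^{-1/2})=o(\ell^{-1/4}). \tag{7}$$

Next we bound $\eta_\tau$ in the moment of order $p'=p+\lambda(q)/4$. If $\tau=k$, then $\eta_\tau\le2\psi$ by (5). If $\tau<k$, the grid point $u\le k$ following $\tau$ was rejected. Then $|T_u-T_t|>\eta_t$ for some grid point $t\le\tau$, and $\eta_\tau\le C\eta_t$ by Lemma 2(ii). Therefore
$$E_f(\eta_\tau/\psi)^{p'}\le C\ell^{p'/4}+C\sum(\eta_t/\psi)^{p'}P_f(|T_u-T_t|>\eta_t), \tag{8}$$
where the sum is over grid points $t<u\le k$ with $\eta_t>\ell^{1/4}\psi$.

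For such a pair, $|E_f(T_u-T_t)|\le2\beta=o(\eta_t)$ by (5). Lemma 2(iii) and the Gaussian tail bound give
$$P_f(|T_u-T_t|>\eta_t)\le2\exp\{-(1-o(1))\eta_t^2/(2\sigma_t^2)\}=\varepsilon^{\lambda(t)/2+o(1)}.$$
Also $\eta_t/\psi=\varepsilon^{\kappa(t)-\kappa(s)+o(1)}$, and
$$p'\big(\kappa(t)-\kappa(s)\big)+\frac{\lambda(t)}2=\frac{\lambda(s)}2+\frac{\lambda(q)}4\big(\kappa(t)-\kappa(s)\big)\ge\frac{\lambda(q)}4 .$$
So the sum in (8) is at most $m^2\varepsilon^{\lambda(q)/4+o(1)}$, which tends to $0$.

Choose $n>4\gamma_1$ with $1/n+1/p'\le1/p$. By Hölder's inequality, (7) and (8),
$$\big(E_f|Z_\tau/\psi|^p\big)^{1/p}\le(E_fM^n)^{1/n}\big(E_f(\eta_\tau/\psi)^{p'}\big)^{1/p'}=o(\ell^{-1/4})\,O(\ell^{1/4})\to0 .$$
For every $\delta>0$ we have $(1+x)^p\le1+\delta+C_\delta x^p$ on $x\ge0$. Hence (6) implies (4).

Finally, replacing $s_*$ by $s_\circ>s_*$ leaves the estimator unchanged, and (E) then follows from $r'\le s_*$ and Assumption 4(ii). This gives the last assertion of the theorem. □

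**Proof of the lower bound in Theorem 1.**

Fix $\theta\in(0,1)$, put $\lambda_0=\lambda(s_*)$, and choose $q\in(s_*,s^*)$ with $\lambda(q)<(1-\theta)\lambda_0$. Let $\nu=(s_*,L_*)$ and $\nu'=(q,L_*)$. With $H$ given by (2) for $\nu$, set
$$f=\theta L_*H^{s_*}g_{s_*}(\cdot/H).$$
By scaling, $f\in\mathcal F_\nu$, $T(f)=\theta\psi_\nu$, and $v:=\|f\|^2/\varepsilon^2\le\theta^2\lambda_0\ell$.

It suffices to consider estimators with $\mathcal R_{\varepsilon,\nu'}(\hat T)\le1$. Let $D=\{|\hat T|>\psi_\nu/\ell\}$. Since $0\in\mathcal F_{\nu'}$, Markov's inequality gives
$$P_0(D)\le(\ell\psi_{\nu'}/\psi_\nu)^p=\varepsilon^{(\lambda_0-\lambda(q))/2+o(1)}=o(\varepsilon^{\theta\lambda_0/2}).$$
Under $P_f$, the variable $\Lambda=\log(dP_f/dP_0)$ has law $\mathcal N(v/2,v)$. As $\theta^2<\theta$, Chebyshev's inequality gives $P_f(\Lambda>\theta\lambda_0\ell/2)=O(1/\ell)$. Hence, uniformly in $\hat T$,
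$$P_f(D)\le\varepsilon^{-\theta\lambda_0/2}P_0(D)+P_f(\Lambda>\theta\lambda_0\ell/2)\to0.$$
Outside $D$ the error at $f$ is at least $(\theta-1/\ell)\psi_\nu$. Thus $\mathcal R_{\varepsilon,\nu}(\hat T)\ge\theta^p-o(1)$, and letting $\theta\uparrow1$ proves (3). □

This completes the proof of Theorem 1.

**Proof of Proposition 1.**

Here $c,C$ do not depend on $N$, $L$ or the number $\delta$ below. These three parameters stay fixed as $\varepsilon\to0$.

*The assumptions.* Let $g_t=(\alpha_t-w_t|x|^t)_+$, with $g_t(0)=\alpha_t$ chosen so that $\|g_t\|=1$. Let $K_t=g_t/\int g_t$. Then $b_{s,t}=\int w_s|x|^sK_t$, and integrating $\alpha_tg_t=w_t|x|^tg_t+g_t^2$ gives (1). Since
$$|f(0)|\le b_{t,t}\rho_t(f)+\|K_t\|\,\|f\|,$$
the function $g_t$ is extremal and Assumption 2 holds. Assumption 1 is immediate.

We have $1\le w_t\le w$. So, locally uniformly in $t>0$, $\alpha_t\asymp\int g_t\asymp1$, and the kernels are bounded with bounded support. Dominated convergence gives Assumption 3.

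On $\{K_t>0\}$, outside $J_t$, we have $w_s|x|^s\le\alpha_t|x|^{s-t}$. The angular integral of $w$ over $J_t$ is $2\pi N$. Hence $b_{s,t}\le CN$ for $r'\le t\le s\le2$, whatever the fixed $r'>0$. For $s,t\in[1,2]$ the integrand of $b_{s,t}$ is at most $C/|x|$ on a fixed disc, so $b_{s,t}$ is continuous and positive there. This proves Assumption 4.

*A test function.* Let $f_0=\min(w|x|,1)\mathbf 1\{|x|\le1\}$, with $f_0(0)=0$. Then $\rho_1(f_0)\le1$. Put $\mu_t=E_{f_0}T_t=\int K_t(x)f_0(h_tx)\,dx$. For $t\in S$,
$$\mu_t\ge ch_t,\qquad\text{and}\qquad cNh_t\le\mu_t\le CNh_t\ \text{ if }t\le1-1/\ell. \tag{9}$$
The upper bound is Lemma 1(i). For the lower bounds, integrate over the parts of $\{\phi\ge\pi\}$ and of $J_t$, respectively, that lie in a small fixed disc. There $K_t\ge c$, and the truncations in $f_0$ are inactive for small $\varepsilon$.

At $t=1$ we have $h_1^2=\tilde\varepsilon_1$ and $\psi_{(1,L)}=\alpha_1L^{1/2}h_1$. Also $\eta_t\asymp h_1^2/h_t$ for $t\le1$. Every grid point $t\ge1$ has $h_t\ge h_1$: use Lemma 2(ii) for $t\le3/2$, and $h_t=\varepsilon^{1/(t+1)+o(1)}$ beyond. As in (7), for each fixed $z>0$,
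$$\max\{|Z_t|:\ t\in S,\ h_t\ge zh_1\}=o_P(h_1). \tag{10}$$

*Case (a).* Take $L=L^*$ and $f=Lf_0$, so that $T(f)=0$. By (9) and (10), $T^*_\varepsilon/\psi_{(1,L)}\ge cL^{1/2}-o_P(1)$. This contradicts (4) for large $L$.

*Case (b).* Take $L=1$, $f=f_0$ and $V=N^{1/2}h_1$. Fix a small $\delta>0$, and then a large $N$. By Lemma 2(ii) there are grid points $k<u\le1-1/\ell$ with
$$h_k\sim\delta N^{-1/2}h_1,\qquad h_u\sim\delta^{-1}N^{-1/2}h_1.$$
For $t\le k$ we have $0\le\mu_t\le C\delta V$ and $\eta_t\ge cV/\delta$. By (7) and Lemma 2(ii), $k$ is accepted with probability tending to one, and then $\hat s\ge k$.

If $k\le\hat s\le u$, then (9) and (10) give $T^*_\varepsilon\ge c\delta V-o_P(h_1)$. If $\hat s>u$, then
$$T^*_\varepsilon\ge T_u-\eta_u\ge(c/\delta-C\delta)V-o_P(h_1).$$
Thus $T^*_\varepsilon/\psi_{(1,1)}\ge c\delta N^{1/2}-o_P(1)$, which contradicts (4) for large $N$. □
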